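\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\bs{w}}
\newcommand{\wt}{\widetilde{\bs{w}}}
\newcommand{\bx}{\bs{x}}
\newcommand{\bv}{\bs{v}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bn}{\bs{n}}
\newcommand{\bI}{\bs{I}}
\newcommand{\bH}{\bs{H}}
\newcommand{\bR}{\bs{R}}
\newcommand{\bP}{\bs{P}}
\newcommand{\bSig}{\bs{\Sigma}}
\newcommand{\bphi}{\bs{\phi}}
\newcommand{\bpsi}{\bs{\psi}}
\newcommand{\cA}{\bs{\mathcal{A}}}
\newcommand{\cB}{\bs{\mathcal{B}}}
\newcommand{\cF}{\bs{\mathcal{F}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\mmax}{\mu_{\max}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vc}{vec}

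\begin{document}

\title{Stability of Proximal Multitask Diffusion LMS\\ by the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work concerns networks whose clusters estimate related parameter
vectors with the proximal multitask diffusion LMS of Nassif, Richard,
Ferrari, and Sayed. We give a short proof that the strategy is stable in
the mean and in the mean-square sense. The same triangle inequality,
applied in two seminorms, yields the original bias bound over the whole
original range of step-sizes and the original spectral criterion for
mean-square stability. The proof needs no formula for the proximal
operator, no variance relation, and no small step-size approximation.
Examples show that the bias bound is attained and that one clause of the
original statement, an error of the order of the step-size, is false as
printed. The correct order is established.
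\end{abstract}

\section{Introduction}

In a multitask network, each cluster of nodes learns its own parameter
vector from streaming data, and adjacent clusters may exploit
similarities between their tasks~\cite{chen2014}. For tasks that differ
in few entries, Nassif, Richard, Ferrari, and Sayed~\cite{nassif2016}
proposed to follow each diffusion LMS update with a proximal step on a
sum of $\ell_1$ or reweighted $\ell_1$ co-regularizers. Their Theorem~1
bounds the bias of this strategy. Their Theorem~2 guarantees mean-square
stability when a matrix $\cF$, built from the regressors, is stable. The
stability of such nonsmooth strategies has been approached along two
lines.

The first line propagates moments. It was followed for sparse single-task
diffusion in~\cite{dilorenzo2013}, and~\cite{nassif2016} adapts that
analysis; a related study of $\ell_{\infty,1}$ regularization appears
in~\cite{jin2020}. In~\cite{nassif2016}, the proximal step is bounded
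through its closed form, and the mean recursion is expanded into a
series. A weighted variance relation is then derived and truncated for
small step-sizes. Its remaining cross term is estimated with the help of
the mean analysis, and a second series is summed.

The second line relies on contraction. Fixed-point arguments for
single-task proximal diffusion are given in~\cite{vlaski2015}, and
one-step mean-square inequalities are treated in general
in~\cite{vlaski2020}. The closest result is due to Zgheib, Calatroni,
Antonini, and Nassif~\cite{zgheib2025}. They write the proximal step as a
bounded subgradient step, and prove an $O(\mu)$ mean-square distance to
the regularized solution for strongly convex risks. Their theorem assumes
a small common step-size $\mu$, a regularization strength
$O(\sqrt{\mu})$, and no combination step within clusters. It gives
neither the bias bound of~\cite{nassif2016} nor the criterion based
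on~$\cF$.

The aim of this work is to obtain both results of~\cite{nassif2016} in
one step. The error evolves linearly under a bounded input. We choose a
seminorm \emph{on random vectors} in which the linear part contracts, and
apply the triangle inequality. The square of the error recursion is not
expanded, so the dependence of the proximal correction on the error does
not have to be analyzed. The tools are classical. Contraction under a
bounded input is the basic mechanism of input-to-state
stability~\cite{jiang2001}, and $L^p$ estimates of this kind are familiar
for tracking algorithms~\cite{guo1994}. The block maximum norm is used as
in~\cite{sayed2014}, and the Lyapunov matrix is the usual one for systems
with independent random coefficients; see~\cite{hosoe2019}. Our
contribution is the short, exact proof that they give together. It
consists of Lemmas~\ref{lem:prox} and~\ref{lem:step} and the proofs of
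Theorems~\ref{th:mean} and~\ref{th:ms}.

Two points in the wording of~\cite[Theorem~1]{nassif2016} must be
corrected. First, convergence to a bounded region has to be expressed
with upper limits, since the limit of the bias need not exist. Second,
the clause $\lim_i\E\|\wt(i)\|_{b,\infty}=O(\mmax)$, where $\wt(i)$ is the
network error and $\mmax$ the largest step-size, is false. The argument
given for it leads to the explicit bias bound, which we prove with the
same constant, but the denominator of that bound also vanishes with the
step-sizes. Section~\ref{sec:examples} contains the counterexamples, and
the supplementary Theorem~\ref{th:small} gives the correct order.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and
$\|\bv\|_{\bSig}^2=\bv^\top\bSig\bv$. For a block vector
$\bv=\col\{\bv_k\}$, we set $\|\bv\|_{b,\infty}=\max_k\|\bv_k\|$, and use
the same symbol for the induced matrix norm. Symmetric matrices are
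compared in the positive semi-definite order. A matrix is stable if its
spectral radius $\rho(\cdot)$ is less than one. Node $k$ has neighborhood
$\cN_k$, which contains $k$, and lies in cluster $\cC(k)$.

\section{Proximal multitask diffusion LMS}

\subsection{Network model and strategy}

At time $i\geq0$, each of the $N$ nodes observes a regressor
$\bx_k(i)\in\mathbb{R}^M$ and a scalar
\begin{equation}
\label{eq:model}
d_k(i)=\bx_k^\top(i)\bw_k^o+z_k(i).
\end{equation}
The regressor has zero mean and covariance $\bR_{x,k}>0$. The noise
$z_k(i)$ has zero mean and variance $\sigma_{z,k}^2$. The task $\bw_k^o$
is the same for all nodes of a cluster. With step-sizes $\mu_k>0$ and
regularization strength $\eta>0$, the strategy of~\cite{nassif2016} is
\begin{equation}
\label{eq:alg}
\left\{
\begin{aligned}
\bpsi_k(i+1)&=\bw_k(i)\\
&\hspace{-6mm}+\mu_k\sum_{\ell}c_{\ell k}\bx_\ell(i)
 [d_\ell(i)-\bx_\ell^\top(i)\bw_k(i)],\\
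\bphi_k(i+1)&=\sum_{\ell}a_{\ell k}\bpsi_\ell(i+1),\\
\bw_k(i+1)&=\prox_{\eta\mu_k g_{k,i+1}}(\bphi_k(i+1)).
\end{aligned}
\right.
\end{equation}
The coefficients $a_{\ell k}$ and $c_{\ell k}$ are nonnegative, vanish
unless $\ell\in\cN_k\cap\cC(k)$, and satisfy
$\sum_\ell a_{\ell k}=\sum_k c_{\ell k}=1$. The point
$\prox_{\tau g}(\bv)$ is the minimizer of
$\tau g(\bw)+\frac12\|\bw-\bv\|^2$, and
\begin{equation*}
g_{k,i+1}(\bw)=\!\!\sum_{\ell\in\cN_k\setminus\cC(k)}\!\!\!p_{k\ell}
\sum_{m=1}^M\alpha_{k\ell}^m(i)\big|[\bw-\bphi_\ell(i+1)]_m\big|
\end{equation*}
with $p_{k\ell}\geq0$. For the $\ell_1$-norm, $\alpha_{k\ell}^m(i)=1$. For
the reweighted $\ell_1$-norm,
\begin{equation*}
\alpha_{k\ell}^m(i)=\frac{1}{\epsilon+|[\bs{\delta}_{k,\ell}(i-1)]_m|},
\end{equation*}
where $\epsilon>0$ and $\bs{\delta}_{k,\ell}(i)$ is the estimate of
$\bw_k^o-\bw_\ell^o$ available at iteration $i$.

\subsection{Size of the proximal correction}

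Let $\mmax=\max_k\mu_k$ and
$s_{\max}=\max_k\sum_{\ell\in\cN_k\setminus\cC(k)}p_{k\ell}$, and put
\begin{equation}
\label{eq:L}
L\triangleq
\begin{cases}
s_{\max}\sqrt{M}&\text{($\ell_1$-norm)},\\
s_{\max}\sqrt{M}/\epsilon&\text{(reweighted $\ell_1$-norm)}.
\end{cases}
\end{equation}
The following standard estimate, also used in~\cite{zgheib2025}, is all
we need to know about the proximal step.

\begin{lemma}
\label{lem:prox}
For all $k$ and $i$,
$\|\bphi_k(i+1)-\bw_k(i+1)\|\leq\eta\mmax L$.
\end{lemma}

\begin{proof}
Since $\|\bv\|_1\leq\sqrt{M}\|\bv\|$, the convex function $g_{k,i+1}$ is
$L$-Lipschitz, so its subgradients have norm at most $L$. By optimality
of $\bw_k(i+1)$, the difference in the statement is $\eta\mu_k$ times a
subgradient.
\end{proof}

\section{Stability analysis}

\subsection{Error vector recursion}

Let $\wt_k(i)=\bw_k^o-\bw_k(i)$ and $\wt(i)=\col\{\wt_k(i)\}$. Introduce
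\begin{align*}
\bH_k(i)&\triangleq\sum_\ell c_{\ell k}\bx_\ell(i)\bx_\ell^\top(i),&
\bn_k(i)&\triangleq\sum_\ell c_{\ell k}\bx_\ell(i)z_\ell(i).
\end{align*}
Tasks agree within a cluster, so~\eqref{eq:model} and~\eqref{eq:alg} give
\begin{equation}
\label{eq:psi}
\bw_k^o-\bpsi_k(i+1)=[\bI-\mu_k\bH_k(i)]\wt_k(i)-\mu_k\bn_k(i).
\end{equation}
The combination and proximal steps then lead to
\begin{equation}
\label{eq:rec}
\boxed{\wt(i+1)=\cB(i)\wt(i)+\bu(i)}
\end{equation}
where, with $\cA=[a_{\ell k}]\otimes\bI_M$,
\begin{align*}
\cB(i)&\triangleq\cA^\top\diag\{\bI-\mu_k\bH_k(i)\}_{k=1}^N,\\
\bu_k(i)&\triangleq\bphi_k(i+1)-\bw_k(i+1)
 -\sum_\ell a_{\ell k}\mu_\ell\bn_\ell(i).
\end{align*}
We work under the independence model of~\cite{nassif2016}, except that
the regressors need not be independent across nodes.

\begin{assumption}[Independence]
\label{as:ind}
The initial condition, the collections $\{\bx_k(i)\}_{k=1}^N$ for
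$i\geq0$, and the noise variables $z_k(i)$ are mutually independent. The
moments of the regressors do not depend on $i$.
\end{assumption}

Thus $\cB(i)$ is independent of $\wt(i)$, and $\E\bn_k(i)=\bs{0}$. Define
\begin{align*}
\cB&\triangleq\E\cB(i),\qquad
\bR_k\triangleq\E\bH_k(i)=\sum_\ell c_{\ell k}\bR_{x,\ell},\\
\nu^2&\triangleq\max_k\E\|\bn_k(i)\|^2
=\max_k\sum_\ell c_{\ell k}^2\sigma_{z,\ell}^2\,
\mathrm{Tr}(\bR_{x,\ell}).
\end{align*}
Lemma~\ref{lem:prox} and Minkowski's inequality bound the input:
\begin{align}
\|\E\bu_k(i)\|&\leq\eta\mmax L,\label{eq:u1}\\
(\E\|\bu_k(i)\|^2)^{1/2}&\leq\mmax(\nu+\eta L).\label{eq:u2}
\end{align}
The initial error is arbitrary, subject to having a finite mean in
Theorem~\ref{th:mean} and a finite second moment in
Theorems~\ref{th:ms} and~\ref{th:small}. By~\eqref{eq:rec} and
independence, each $\wt(i)$ then has the same property under the
hypotheses of the theorem in question.

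\begin{lemma}
\label{lem:step}
Let $V$ be a seminorm on random vectors and let $0\leq\gamma<1$. If
$V(\cB(i)\wt(i))\leq\gamma V(\wt(i))$ and $V(\bu(i))\leq c$ for all $i$,
then
\begin{equation*}
V(\wt(i))\leq\gamma^iV(\wt(0))+\frac{c}{1-\gamma}.
\end{equation*}
\end{lemma}

\begin{proof}
The triangle inequality in~\eqref{eq:rec} gives
$V(\wt(i+1))\leq\gamma V(\wt(i))+c$. Apply induction on $i$.
\end{proof}

\subsection{Mean behavior analysis}

The step-size condition of~\cite{nassif2016} is
\begin{equation}
\label{eq:mu}
0<\mu_k<\frac{2}{\lambda_{\max}(\bR_k)},\qquad k=1,\ldots,N.
\end{equation}
It presupposes $\bR_k\neq\bs{0}$. This means $\bR_k>0$, because every
$\bR_{x,\ell}$ is positive definite.

\begin{theorem}[Stability in the mean]
\label{th:mean}
Under model~\eqref{eq:model}, Assumption~\ref{as:ind}, and
condition~\eqref{eq:mu}, we have $\|\cB\|_{b,\infty}<1$. For every
initial condition,
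\begin{equation}
\label{eq:bias}
\limsup_{i\to\infty}\|\E\wt(i)\|_{b,\infty}
\leq\frac{\eta\,\mmax L}{1-\|\cB\|_{b,\infty}},
\end{equation}
with $L$ given by~\eqref{eq:L} for each of the two co-regularizers.
\end{theorem}

\begin{proof}
By~\eqref{eq:mu}, the symmetric matrices $\bI-\mu_\ell\bR_\ell$ have all
their eigenvalues in $(-1,1)$. Each block of $\cB\bv$ is a convex
combination of the vectors $(\bI-\mu_\ell\bR_\ell)\bv_\ell$, so
$\gamma\triangleq\|\cB\|_{b,\infty}<1$. Take
\begin{equation*}
V(\bv)=\|\E\bv\|_{b,\infty}.
\end{equation*}
Independence gives $\E\{\cB(i)\wt(i)\}=\cB\,\E\wt(i)$. By~\eqref{eq:u1},
Lemma~\ref{lem:step} therefore applies with $c=\eta\mmax L$.
\end{proof}

\subsection{Mean-square-error stability}

Suppose that $\cB(i)$ has finite second moments, so that
\begin{equation*}
\cF\triangleq\E\{\cB^\top(i)\otimes\cB^\top(i)\}
\end{equation*}
is defined. It is the matrix of the linear map
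$T(\bSig)\triangleq\E\{\cB^\top(i)\bSig\cB(i)\}$, in the sense that
$\vc T(\bSig)=\cF\vc\bSig$. We call the strategy mean-square stable if,
for every $\bSig\geq0$, the sequence $\E\|\wt(i)\|_{\bSig}^2$ is bounded
and its upper limit has a bound independent of the initial condition. It
suffices to check this for $\bSig=\bI$.

\begin{theorem}[Mean-square-error stability]
\label{th:ms}
Under model~\eqref{eq:model} and Assumption~\ref{as:ind},
strategy~\eqref{eq:alg} is mean-square stable whenever $\cF$ is stable.
The small step-size approximation $\cB^\top\otimes\cB^\top$ of $\cF$ is
stable under condition~\eqref{eq:mu}.
\end{theorem}

\begin{proof}
Since $\cF$ is stable, $\bP\triangleq\sum_{n\geq0}T^n(\bI)$ converges.
Its terms are positive semi-definite, so $\bI\leq\bP\leq\lambda\bI$ with
$\lambda=\lambda_{\max}(\bP)$. Hence
\begin{equation*}
T(\bP)=\bP-\bI\leq\gamma^2\bP,\qquad
\gamma\triangleq\sqrt{1-1/\lambda}<1.
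\end{equation*}
Take
\begin{equation*}
V(\bv)=(\E\|\bv\|_{\bP}^2)^{1/2}.
\end{equation*}
Independence gives
\begin{equation*}
V(\cB(i)\wt(i))^2=\E\|\wt(i)\|_{T(\bP)}^2\leq\gamma^2V(\wt(i))^2.
\end{equation*}
By~\eqref{eq:u2}, Lemma~\ref{lem:step} applies with
$c=\sqrt{\lambda N}\,\mmax(\nu+\eta L)$. As
$\E\|\wt(i)\|^2\leq V(\wt(i))^2$, the first claim follows. For the
second, Theorem~\ref{th:mean} gives
$\rho(\cB^\top\otimes\cB^\top)=\rho(\cB)^2\leq\|\cB\|_{b,\infty}^2<1$.
\end{proof}

The first claim is stronger than its counterpart in~\cite{nassif2016},
which also assumes mean stability and neglects higher powers of the
step-sizes. Avoiding the cross term between the error and the proximal
correction also closes a gap. That term is bounded in~\cite{nassif2016}
by a multiple of $\|\E\wt(i)\|_1$, which does not follow from the
boundedness of the correction. Indeed, for a symmetric scalar variable
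$w$ and $r=\mathrm{sign}(w)$, we have $\E\{rw\}=\E|w|$ although $\E w=0$.

\subsection{Behavior for small step-sizes}

The proof of the two main theorems is complete. As a supplement, a third
choice of $V$ shows that $\cF$ itself is stable for small step-sizes and
gives the order of the error. Let
\begin{equation*}
\theta\triangleq\min_k\mu_k\lambda_{\min}(\bR_k).
\end{equation*}

\begin{theorem}[Small step-sizes]
\label{th:small}
Under model~\eqref{eq:model} and Assumption~\ref{as:ind}, suppose that
$\bR_k>0$ and $\mu_k\E\{\bH_k^2(i)\}\leq\bR_k$ for all $k$. Then $\cF$ is
stable and
\begin{equation}
\label{eq:small}
\limsup_{i\to\infty}\max_k(\E\|\wt_k(i)\|^2)^{1/2}
\leq\frac{\mmax\nu}{\sqrt{\theta}}+\frac{2\eta\mmax L}{\theta}.
\end{equation}
\end{theorem}

\begin{proof}
Take $V(\bv)=\max_k(\E\|\bv_k\|^2)^{1/2}$. Multiplication by $\cA^\top$
forms convex combinations of blocks, so it does not increase $V$. Also,
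\begin{equation}
\label{eq:local}
\E\{[\bI-\mu_k\bH_k(i)]^2\}\leq\bI-\mu_k\bR_k\leq(1-\theta)\bI.
\end{equation}
Thus $V(\cB(i)\bv)\leq\sqrt{1-\theta}\,V(\bv)$ whenever $\bv$ is
independent of $\cB(i)$. Starting from the coordinate vectors, we find
that every entry of $\bs{\Pi}_n=\cB(n-1)\cdots\cB(0)$ has second moment
at most $(1-\theta)^n$. By the Cauchy--Schwarz inequality,
$\cF^n=\E\{\bs{\Pi}_n^\top\otimes\bs{\Pi}_n^\top\}$ tends to zero. So
$\cF$ is stable.

By Lemma~\ref{lem:step}, $e\triangleq\limsup_iV(\wt(i))$ is finite. The
two terms on the right of~\eqref{eq:psi} are orthogonal in $L^2$, because
$z_\ell(i)$ has zero mean and is independent of the regressors and of
$\wt(i)$. With $r=\eta\mmax L$, relation~\eqref{eq:local} and
Lemma~\ref{lem:prox} therefore give
\begin{equation*}
e\leq\sqrt{(1-\theta)e^2+\mmax^2\nu^2}+r.
\end{equation*}
It follows that $\theta e^2\leq2re+\mmax^2\nu^2$. This is immediate if
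$e\leq r$, since $\theta\leq1$ by~\eqref{eq:local}; otherwise, subtract
$r$ and square. Solving for $e$ yields~\eqref{eq:small}.
\end{proof}

The step-size hypothesis holds for all sufficiently small $\mu_k$ when
the regressors have finite fourth moments. For a fixed network and fixed
data statistics, with $\mmax/\min_k\mu_k$ bounded,~\eqref{eq:small}
implies
\begin{equation}
\label{eq:order}
\limsup_{i\to\infty}\E\|\wt(i)\|_{b,\infty}=O(\sqrt{\mmax}+\eta).
\end{equation}
In the same regime $1-\|\cB\|_{b,\infty}\geq\theta$, so the bias
bound~\eqref{eq:bias} is $O(\eta)$. It is $O(\mmax)$ if $\eta$ is chosen
proportional to $\mmax$.

\section{Illustrative examples}
\label{sec:examples}

All examples have $M=1$ and satisfy~\eqref{eq:mu}. The first two use two
linked nodes, each forming its own cluster, with
$a_{kk}=c_{kk}=p_{12}=p_{21}=1$, $w_1^o=1$, $w_2^o=-1$, and a common
step-size $\mu\in(0,1]$. The data $x_k(i)=\pm1$ and $z_k(i)=\pm\sigma$
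have independent fair signs. Then $\cB=(1-\mu)\bI$, and the proximal step
moves $\phi_k$ toward $\phi_\ell$ by
$\min\{\eta\mu\alpha_{k\ell},|\phi_k-\phi_\ell|\}$.

\subsection{The bounds are sharp}

Use the $\ell_1$-norm, with $\eta+\sigma\leq1/2$ and $w_k(0)=w_k^o$.
By~\eqref{eq:psi}, Lemma~\ref{lem:prox}, and induction, both
$|w_k^o-\phi_k(i)|$ and $|\widetilde w_k(i)|$ stay at most $\eta+\sigma$.
Hence $\phi_1-\phi_2\geq1\geq\eta\mu$ at all times, and
\begin{equation*}
\widetilde w_1(i+1)=(1-\mu)\widetilde w_1(i)-\mu x_1(i)z_1(i)+\eta\mu.
\end{equation*}
The mean of $\widetilde w_1(i)$ tends to $\eta$, which is exactly the
right-hand side of~\eqref{eq:bias}. Its centered part $S_i$ is a linear
combination of independent fair signs, with variance tending to
$\mu\sigma^2/(2-\mu)$. Khintchine's inequality for such sums states that
$\E|S_i|\geq(\E S_i^2/3)^{1/2}$, and symmetry gives
$\E|\widetilde w_1(i)|\geq\E|S_i|$. Therefore
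\begin{equation*}
\liminf_{i\to\infty}\E\|\wt(i)\|_{b,\infty}
\geq\max\{\eta,\sigma\sqrt{\mu/6}\}.
\end{equation*}
Both terms in~\eqref{eq:order} are thus necessary, and the $O(\mmax)$
clause of~\cite[Theorem~1]{nassif2016} fails. For fixed $\eta$, it also
fails with the expectation inside the norm.

\subsection{The bias may oscillate}

Use the reweighted norm with $\delta(i)=w_1(i)-w_2(i)$, and take
$\sigma=0$, $\mu=\epsilon=1$, $\eta=3$, and $w_k(0)=0$. Then
$\phi_k(i+1)=w_k^o$, so that
\begin{align*}
\|\wt(i+1)\|_{b,\infty}&=\min\Big\{\frac{3}{1+|\delta(i-1)|},2\Big\},\\
\delta(i+1)&=2-2\|\wt(i+1)\|_{b,\infty}.
\end{align*}
Starting from $\delta(0)=0$, the deterministic error has norm $2$ at
times $2,6,10,\ldots$ and norm $1$ at times $4,8,12,\ldots$ The upper
limit in~\eqref{eq:bias} cannot, in general, be replaced by a limit.

\subsection{Mean stability does not bound the expected norm}

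Take a single node without noise. Let $x(i)$ equal $0$, $\sqrt2$, or
$-\sqrt2$ with probabilities $1/2$, $1/4$, and $1/4$, and let $\mu=3/2$.
Then $\cB(i)$ equals $1$ or $-2$ with equal probability. Thus
$\cB=-1/2$, whereas $\cF=5/2$ and
$\E|\widetilde w(i)|=(3/2)^i\,\E|\widetilde w(0)|$.
Condition~\eqref{eq:mu} alone ensures neither the stability of the exact
matrix $\cF$ nor the boundedness of $\E\|\wt(i)\|_{b,\infty}$.

\section{Conclusion and perspectives}

The bias bound and the mean-square criterion of~\cite{nassif2016} are two
instances of one triangle inequality. The co-regularizer entered only
through its convexity and its Lipschitz constant. The same proofs
therefore cover any convex, uniformly Lipschitz co-regularizer computed
from current and past data, including bounded adaptive weights
$p_{k\ell}(i)$. Since the proximal correction was bounded in the worst
case, the analysis does not measure the benefit of cooperation between
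similar tasks. Doing so would require information on its direction.

\end{document}
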